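\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title[Two-Sided Decoupling]{On Two-Sided Decoupling in Some Poisson Path Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For random interlacements and loop soups on $\Z^d$, $d\ge3$, we prove an improved H\"older inequality for arbitrary nonnegative functions of the occupation field in any number of balls of equal radius, and a reverse inequality when the balls are sparse enough. The intensity at the scale of one ball is assumed to be bounded below. For interlacements, the exponent in the first inequality exceeds $1$ by the optimal order for every arrangement of the balls. We also bound interlaced maximal correlations for Poisson clouds of general transient Markov chains. That bound is attained by Poisson INAR(1) processes in the limit of small innovations.
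\end{abstract}

\maketitle

\section{Introduction}

Bradley \cite{Br} proved that stationary INAR(1) processes with Poisson innovations are $\rho^*$-mixing, at a rate that does not depend on the innovation mean. He split the process into independent pieces, treated a single piece, and recombined the pieces by the Cs\'aki--Fischer theorem.

A Poisson INAR(1) process counts the visits made by a Poisson cloud of paths that move to the right along $\Z$ until they die. With simple random walk paths in $\Z^d$ instead, one obtains Sznitman's random interlacements \cite{Sz1}. With closed paths, one obtains the random walk loop soup \cite{LJ}. This note asks how much of the decoupling theory of Gaussian fields is valid for such count models.

The Gaussian statement we have in mind is the following. Suppose $\xi_1,\dots,\xi_n$ are jointly Gaussian vectors whose covariance matrix lies between $p_-$ and $p_+$ times its block diagonal part, where $0<p_-\le1\le p_+$. Then for all $f_i\ge0$,
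\begin{equation}\label{gauss}
\prod_i\|f_i(\xi_i)\|_{p_-}\le E\prod_if_i(\xi_i)\le\prod_i\|f_i(\xi_i)\|_{p_+}.
\end{equation}
This is due to Chen, Dafnis and Paouris \cite{CDP}. It extends Nelson's hypercontractivity \cite{Ne}, Borell's reverse form of it \cite{Bo}, and the decoupling inequality of Klein, Landau and Shucker \cite{KLS}. It has no error term and no constant that grows with $n$.

The standard decoupling inequalities for interlacements and loop soups \cite{Sz2,PT,AP,AS} are of a different kind. They require monotone functions, they change the intensity (``sprinkling''), and they have additive errors. Lower bounds are usually taken from the FKG inequality, which also requires monotonicity. For arbitrary events of interlacements at level $u$, the best published estimate known to us is that of de Bernardini, Gallesco and Popov \cite{BGP}. For two balls of radius $L$ at distance $R$, it bounds covariances by $C\sqrt u\,(L^{3/2}/R)^{d-2}$. Those authors point out the lack of tools for non-monotone events, and suggest that correlations should behave as they do for the Gaussian free field.

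We shall prove analogues of both halves of \eqref{gauss}, for any number of balls. We shall also find the sharp form of Bradley's theorem. First we define the models.

\begin{definition}\label{dfpath}
Let $Q$ be a transient substochastic matrix on a countable set, and let $m$ be a positive function with $mQ\le m$. For a finite set $K$ and $x,y\in K$, let $Q_K(x,y)$ be the probability that the chain started at $x$ returns to $K$ and first does so at $y$. Put $e_K=\one-Q_K\one$. A hat denotes the same objects for the dual matrix $\hat Q(x,y)=m(y)Q(y,x)/m(x)$. For a nonempty word $w=(w_1,\dots,w_k)$ with letters in $K$, put
\[
Q_K(w)=\prod_{j<k}Q_K(w_j,w_{j+1}),\qquad
\nu_K(w)=m(w_1)\hat e_K(w_1)\,Q_K(w)\,e_K(w_k).
\]
The \emph{Poisson path field} $X$ is the field whose restriction $X_K$ counts the occurrences of each letter in a Poisson process of words with intensity $\nu_K$.
\end{definition}

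This construction goes back to Hunt \cite{Hu}. It is consistent in $K$, because $m\hat e_K=m(I-Q_K)$ is the only starting measure on $K$ that gives $m(x)$ expected visits to each $x\in K$. Two cases concern us most.

\begin{itemize}
\item If $Q(k,k+1)=a\in(0,1)$ on $\Z$, the other entries are $0$, and $m\equiv\lambda/(1-a)$, then $X$ is the stationary INAR(1) process with thinning parameter $a$ and Poisson$(\lambda)$ innovations.
\item If $Q$ is simple random walk on $\Z^d$, $d\ge3$, and $m\equiv u$, then $X$ is the \emph{interlacement field} at level $u$. Its support is the interlacement set.
\end{itemize}

\begin{definition}
Let $d\ge3$ and $\alpha>0$. Take a Poisson process of rooted nearest-neighbor loops in $\Z^d$, in which a loop of $k\ge2$ steps has intensity $\alpha(2d)^{-k}/k$. The \emph{loop field} $X$ counts the visits to each site. (A loop of $k$ steps makes $k$ visits.)
\end{definition}

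Write $B(x,L)=\{y\in\Z^d:|y-x|\le L\}$. Given a positive integer $L$ and points $x_1,\dots,x_n\in\Z^d$, $n\ge2$, put $B_i=B(x_i,L)$. The balls may overlap. Define
\[
\gamma_{ii}=0,\qquad\gamma_{ij}=\Big(\frac{L}{L+|x_i-x_j|}\Big)^{d-2}\quad(i\ne j).
\]
Let $\delta$ be the largest eigenvalue of $\gamma$ and $\Delta$ its largest row sum, so that $\delta\le\Delta$. Our main result is the following.

\begin{theorem}\label{main}
For $d\ge3$ and $t_0>0$ there are positive constants $c$ and $C$, depending only on $d$ and $t_0$, with the following property. Let $X$ be the interlacement field with $uL^{d-2}\ge t_0$, or the loop field with $\alpha\ge t_0$. For each $i$ let $f_i$ be a nonnegative function of $X_{B_i}$.

(A) For every arrangement of the balls,
\[
E\prod_{i=1}^nf_i\le\prod_{i=1}^n\|f_i\|_{1+C\delta}.
\]

(B) If $\Delta\le c$, then
\[
E\prod_{i=1}^nf_i\ge\prod_{i=1}^n\|f_i\|_{1/(1+C\Delta)}.
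\]

(C) For the interlacement field, whatever the arrangement, the exponent in (A) cannot be replaced by one less than $1+c\delta$. When $n=2$, the exponent in (B) cannot be replaced by one greater than $1-c\Delta$.
\end{theorem}

Thus when $\Delta\le c$, any events $A_i\in\sigma(X_{B_i})$, however rare and however numerous, satisfy
\[
\prod_iP(A_i)^{1+C\Delta}\le P\Big(\bigcap_iA_i\Big)\le\prod_iP(A_i)^{1/(1+C\Delta)}.
\]
Some sparseness is needed in (B), since overlapping balls carry incompatible events. The lower bound on $uL^{d-2}$ is needed in (A): as $u\to0$, the events that two fixed balls are visited force the exponent up to $2$. When $2\alpha$ is an integer, the continuous-time version of the loop field is a sum of squared free fields \cite{LJ}, and \eqref{gauss} applies to that version. Our proof uses no Gaussian representation.

Here are two consequences of (A). Neither assumes monotonicity.

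\begin{corollary}\label{cor}
Let $X$ and $L$ be as in Theorem \ref{main}.

(A) Let $g$ be a real function of $X_{B(0,L)}$ with $|g|\le1$, and let $g_x$ be its translate by $x$. For every nonempty finite $\Lambda\subset\Z^d$ and every $\varepsilon>0$,
\[
P\Big(\Big|\sum_{x\in\Lambda}(g_x-Eg)\Big|\ge\varepsilon|\Lambda|\Big)\le2\exp\big(-c\,\varepsilon^2L^{2-d}|\Lambda|^{1-2/d}\big).
\]

(B) Let $L=r\ell$ with $r,\ell$ positive integers. There are $\varepsilon_0,c_0>0$, depending only on $d,t_0,r$, for which the following holds. Suppose $A_x\in\sigma(X_{B(\ell x,L)})$ and $P(A_x)\le\varepsilon_0$ for all $x\in\Z^d$, and let $R\ge2$. Consider the event that $A_x$ occurs at every site of some path from $0$ to $\{|x|_\infty\ge R\}$ whose steps have $|\cdot|_\infty$-length $1$. Its probability is at most $e^{-c_0R}$ if $d\ge4$, and at most $e^{-c_0R/(\log R)^3}$ if $d=3$.
\end{corollary}

For connections in the vacant set of interlacements, which are monotone events, bounds like those in (B) were obtained in \cite{PT}.

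Theorem \ref{main}(A) depends on the ability of paths to return. For the INAR(1) process the inequality fails for every exponent below $2$, because $P(X_0\ge k,X_n\ge k)\ge a^{nk}P(X_0\ge k)$ and the Poisson tail is lighter than exponential. A bound in $L^2$, however, holds for every Poisson path field.

Let $\rho(X_S,X_T)$ be the supremum of $|\Corr(f,g)|$ over square-integrable functions $f$ of $X_S$ and $g$ of $X_T$. For a sequence $X$, let $\rho^*(X,n)$ be the supremum of $\rho(X_S,X_T)$ over sets at distance at least $n$. The sets may be interlaced, and it is enough to consider finite ones.

Given disjoint nonempty finite sets $S,T$ in Definition \ref{dfpath}, put $K=S\cup T$. For $x\in K$, let $j(x)$ be the sum of $Q_K(x,y)$ over $y$ in whichever of $S,T$ does not contain $x$. Define the ``switching probabilities''
\[
s(x)=\frac{j(x)}{j(x)+e_K(x)}\quad(0/0:=0),\qquad s=\max_{x\in K}s(x),
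\]
and define $\hat s$ in the same way from the dual chain.

\begin{theorem}\label{sharp}
(A) Every Poisson path field satisfies
\[
\rho(X_S,X_T)\le\frac{2\sqrt s}{1+s}\cdot\frac{2\sqrt{\hat s}}{1+\hat s}.
\]

(B) The stationary Poisson INAR(1) process satisfies
\[
\rho^*(X,n)\le\frac{4a^n}{(1+a^n)^2}\qquad(n\ge1,\ \lambda>0).
\]
For fixed $a$ and $n$, the left side converges to the right side as $\lambda\to0$.
\end{theorem}

Sections \ref{prel} and \ref{ball} contain lemmas. Theorem \ref{main} and Corollary \ref{cor} are proved in Section \ref{pfmain}, and Theorem \ref{sharp} in Section \ref{pfsharp}.

\section{Preliminaries}\label{prel}

The first lemma does the work that the Cs\'aki--Fischer theorem does in \cite{Br}.

\begin{lemma}\label{tens}
Let $X'$ and $X''$ be independent fields, and let $p>0$. If each satisfies $E\prod f_i\le\prod\|f_i\|_p$ for all nonnegative functions of its restrictions to $B_1,\dots,B_n$, then so does $X'+X''$. The same is true of the reverse inequality.
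\end{lemma}

\begin{proof}
Apply the inequality to $X'$ with $X''$ fixed. Then apply it to $X''$ with the functions $y\mapsto\|f_i(X'_{B_i}+y)\|_p$.
\end{proof}

The next lemma is a special case of Finner's inequality \cite{Fi}.

\begin{lemma}\label{finner}
Let $m_{ij}=m_{ji}$, $i\ne j$, be variables in $\N_0=\{0,1,\dots\}$, and let $F_i\ge0$ be a function of $(m_{ij})_{j\ne i}$. Then $\sum_m\prod_iF_i\le\prod_i\|F_i\|_{\ell^2}$.
\end{lemma}

We also need a standard nonvanishing criterion for polymer sums; compare \cite{Do}. Consider a countable set of objects $\omega$, called chains. Each has a nonempty support in $\{1,\dots,n\}$, a size $|\omega|$ that is at least the cardinality of the support, and a weight $J_\omega\ge0$. A finite multiset of chains with multiplicities $n_\omega$ has weight $\prod J_\omega^{n_\omega}/n_\omega!$. It is \emph{connected} if it cannot be split into two nonempty parts with disjoint supports.

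\begin{lemma}\label{polymer}
Suppose $\sum_{\omega\ni i}4^{|\omega|}J_\omega\le\log2$ for each $i$. For each nonempty $A\subset\{1,\dots,n\}$, let $\phi(A)$ be a complex number whose modulus is at most the total weight of the connected multisets with support $A$. Then the sum of $\prod_{A\in\mathcal A}\phi(A)$ over all families $\mathcal A$ of disjoint nonempty sets, including the empty family, is not zero.
\end{lemma}

\begin{proof}
Use the weights $2^{|\omega|}J_\omega$. Let $R_l$ be $1$ plus the maximum over $i$ of the total weight of the connected multisets of at most $l$ chains whose support contains $i$. Remove from such a multiset the chains containing $i$. Each remaining component meets the support of a removed chain, and different components meet these supports at different indices. So, by induction from $R_0=1$,
\[
R_l\le\max_i\exp\Big(\sum_{\omega\ni i}2^{|\omega|}J_\omega R_{l-1}^{|\omega|}\Big)\le2.
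\]
Hence $\sum_{A\ni i}2^{|A|}|\phi(A)|\le1$.

Let $Z(I)$ be the sum in the lemma restricted to subsets of $I$. For $i\in I$,
\[
Z(I)=Z(I\setminus\{i\})+\sum_{i\in A\subset I}\phi(A)Z(I\setminus A).
\]
We claim that $|Z(I)|\ge\frac12|Z(I\setminus\{i\})|>0$. If this holds for smaller sets, then $|Z(I\setminus A)|\le2^{|A|-1}|Z(I\setminus\{i\})|$, and the claim for $I$ follows.
\end{proof}

The last lemma is used only for Theorem \ref{sharp}. Chang and Chen \cite{CC} give the corresponding reduction for L\'evy processes. With $K=S\cup T$, let $\mathcal H_S\subset L^2(\nu_K)$ consist of the functions of a word that depend only on its subword of letters in $S$ and vanish when that subword is empty. Define $\mathcal H_T$ likewise.

\begin{lemma}\label{fock}
Let $r\le1$. If $|\langle f,g\rangle|\le r\|f\|\|g\|$ for all $f\in\mathcal H_S$ and $g\in\mathcal H_T$, then $\rho(X_S,X_T)\le r$.
\end{lemma}

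\begin{proof}
For a square-integrable function $F$ of the Poisson process, let $F_k(w^1,\dots,w^k)$ be the expectation of its $k$-fold difference under the addition of the words $w^1,\dots,w^k$. By \cite[Theorem 1.1]{LP}, $\Cov(F,F')=\sum_{k\ge1}\langle F_k,F'_k\rangle/k!$, with inner products in $L^2(\nu_K^{\otimes k})$. If $F$ is a function of $X_S$ and $F'$ of $X_T$, then $F_k\in\mathcal H_S^{\otimes k}$ and $F'_k\in\mathcal H_T^{\otimes k}$. The product of the projections onto these two spaces has norm at most $r^k\le r$. Now apply the Cauchy--Schwarz inequality to the sum.
\end{proof}

\section{A Single Ball}\label{ball}

In this section and the next, $c$ and $C$ are positive constants depending only on $d$ and $t_0$, whose values may change. The symbol $\asymp$ means comparability up to such constants.

Let $G$ be the Green function of simple random walk. Put $B=B(0,L)$, $e=e_B$ and $\capa=\sum_{x\in B}e(x)$. We use four standard facts \cite[Chapters 1 and 2]{La}:
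\begin{itemize}
\item $G(x,y)$ is asymptotic to a constant times $|x-y|^{2-d}$.
\item $\capa\asymp L^{d-2}$.
\item A walk started outside $B(0,2L)$ never visits $B$ with probability at least $c$.
\item The values on $B(0,3L)$ of a nonnegative function harmonic in $B(0,4L)$ are comparable (Harnack's inequality).
\end{itemize}

The symmetric matrix $D=I-Q_B$ is the inverse of $G|_{B\times B}$, and $D\one=e$. If $h$ is harmonic in $B(0,3L)$, then
\begin{equation}\label{Dh}
|Dh(x)|\le Ce(x)\max_{B(0,3L)}|h|\qquad(x\in B).
\end{equation}
To see this, stop the walk from $x$ when it returns to $B$ or leaves $B(0,2L)$. By optional stopping, $|h(x)-Q_Bh(x)|$ is at most $2\max|h|$ times the probability that it leaves first. That probability is at most $Ce(x)$.

The entrance distribution in $B$ from a point $z\notin B$ is $DG(\cdot,z)$. Apply \eqref{Dh} to $G(\cdot,z)-G(0,z)$. This gives an integer $\kappa=\kappa(d)\ge4$ such that
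\begin{equation}\label{hit}
\tfrac12G(0,z)e(x)\le P_z(\text{first visit to $B$ is at }x)\le2G(0,z)e(x)\qquad(|z|\ge\kappa L).
\end{equation}
Put $U=B(0,\kappa L)$. Call a step of $Q_B$ \emph{long} if the walk leaves $U$ during it. By \eqref{hit}, the part of $Q_B$ that comes from long steps satisfies
\begin{equation}\label{long}
Q_B^{\rm long}(y,x)\asymp e(y)e(x)/\capa.
\end{equation}

Mark each step of a word as long or short. For an open word, let $N$ be $1$ plus the number of long steps. For a loop, let $N$ be the number of long steps in its cyclic sequence of visits to $B$. Let $\pi$ be the law on $\N_0^B\times\N_0$ of the letter counts and $N$ for a word with distribution $e(w_1)Q_B(w)e(w_k)/\capa$. After each exit from $U$ the walk escapes with probability at least $c$, so $N$ has an exponential tail under $\pi$.

For the rest of this section, assume that
\begin{equation}\label{window}
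uL^{d-2}\in[t_0,2t_0],\quad\text{respectively}\quad\alpha\in[t_0,2t_0].
\end{equation}
In the loop case, discard the loops contained in $U$. Let $\nu$ be the intensity measure on $\N_0^B\times\N_0$ of the paths that visit $B$. Summing over those paths gives a pair $(X_B,N)$ with law
\[
\mu=e^{-|\nu|}\exp(\nu),
\]
where $|\nu|$ is the total mass and the exponential is taken under convolution.

\begin{lemma}\label{join}
One has $\pi*\pi\le CN\pi$, $\ \nu\le C\pi$, and $\pi\le CN\nu$. Also, $Ee^{\theta N}\le C$ for some constant $\theta>0$.
\end{lemma}

\begin{proof}
Join two marked words by a long step. The counts and $N$ both add. By \eqref{long}, the probability of the joined word is at least $c$ times the product of the probabilities of the two words. A given marked word arises in at most $N$ ways. This proves the first inequality.

For interlacements, $\nu=(u\capa)\pi\asymp\pi$, and $N\ge1$ on its support. For loops, re-root at a visit to $B$. A closed word $(w_1,\dots,w_k)$ then has intensity $\alpha Q_B(w)Q_B(w_k,w_1)/k$. Exactly $N$ of its $k$ rotations end with a long step, so \eqref{long} gives $N\nu\asymp\pi$. Again $N\ge1$ on the support of $\nu$. The other two inequalities follow in both cases.

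Finally, $\log Ee^{\theta N}=\int(e^{\theta N}-1)\,d\nu\le C$ for small $\theta$.
\end{proof}

Let $\epsilon$ be the unit mass at zero. Call a signed measure $\tau$ on $\N_0^B$ \emph{admissible} if it has total mass zero and $|\tau|\le\epsilon+\pi$. Here, and in the left side of \eqref{dens} below, the coordinate $N$ is forgotten.

\begin{lemma}\label{insert}
Let $\tau_1,\dots,\tau_{a+b}$ be admissible, where $a,b\in\N_0$ and $k:=a+2b\ge1$. In the loop case assume $a=0$. For every bounded complex function $f$ of $X_B$ and every constant $\xi$,
\begin{equation}\label{dens}
\big|(\mu*\tau_1*\dots*\tau_{a+b})(f)\big|\le\frac{C^k}{b!}\,E\big[|f-\xi|\,(N+k)^{k/2}\big].
\end{equation}
In particular, $|(\mu*\tau_1*\dots*\tau_b)(f)|\le C^b\|f\|_2$.
\end{lemma}

\begin{proof}
We use two rules for nonnegative measures. First, $N(\sigma*\sigma')=(N\sigma)*\sigma'+\sigma*(N\sigma')$. Second, $(\varphi(N)\sigma)*\sigma'\le\varphi(N)(\sigma*\sigma')$ for nondecreasing $\varphi$.

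By the first rule and Lemma \ref{join},
\[
\mu*\pi\le C\mu*(N\nu)=CN\mu,\qquad
\pi^{*j}\le C\pi^{*(j-2)}*(N\pi)=\frac{CN}{j-1}\,\pi^{*(j-1)}\quad(j\ge2).
\]
By the second rule, $\mu*\pi^{*j}\le(CN)^j\mu/j!$. Since $N^j/j!\le(N+b)^b/b!$ for $j\le b$,
\begin{equation}\label{bb}
\mu*(\epsilon+\pi)^{*b}\le\frac{C^b(N+b)^b}{b!}\,\mu.
\end{equation}

For interlacements there is a second bound. Let $Y$ be the number of words. The densities of $\mu*\nu$ and $\mu*\nu*\nu$ with respect to $\mu$ are the conditional expectations of $Y$ and $Y(Y-1)$ given $(X_B,N)$. Now $\mu*\nu*\nu\le C\mu*(N\nu)=CN\mu$. By Jensen's inequality, the conditional expectation of $Y$ is at most $1+C\sqrt N$. Hence $\mu*(\epsilon+\pi)\le C\sqrt{N+1}\,\mu$. Apply this $a$ times to \eqref{bb}, using the second rule. In both models we get
\[
\mu*(\epsilon+\pi)^{*(a+b)}\le\frac{C^k(N+k)^{k/2}}{b!}\,\mu.
\]
The measure in \eqref{dens} has total mass zero, so $f$ can be replaced there by $f-\xi$. This proves \eqref{dens}. For the last assertion, take $a=0$ and $\xi=0$, and use $x^b/b!\le(2/\theta)^be^{\theta x/2}$.
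\end{proof}

\section{Proof of Theorem \ref{main}}\label{pfmain}

The proof has seven steps. Steps 2 and 3 expand the joint law around the product of its exact marginals and bound the expansion. Step 4 gives (A), Steps 5 and 6 give (B), and Step 7 gives (C). Fix a positive unit vector $\chi$ with $\gamma\chi=\delta\chi$.

\medskip
\textbf{Step 1.} \textit{Reductions.}
By monotone convergence, we may assume that the $f_i$ are bounded. The field is a sum of independent fields of the same kind that satisfy \eqref{window}. By Lemma \ref{tens}, we may therefore assume \eqref{window} in (A) and (B).

It suffices to prove (A) for $\delta\le\delta_0$, where $\delta_0$ is a constant so small that the resulting exponent is at most $2$. For if $\delta>\delta_0$, color the indices with $M=\lceil\delta/\delta_0\rceil$ colors so as to minimize the sum of $\gamma_{ij}\chi_i\chi_j$ over pairs of equal color. Recoloring $i$ cannot decrease that sum. So the sum of $\gamma_{ij}\chi_j$ over $j$ with the color of $i$ is at most $\delta\chi_i/M$. Each color class thus has largest eigenvalue at most $\delta_0$. H\"older's inequality over the classes, followed by the small case within each class, gives the exponent $2M\le4\delta/\delta_0$.

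From now on $\delta$ is small. Since $\gamma_{ij}\le\delta$, we have $|x_i-x_j|\ge8\kappa L$, and the balls $U_i=x_i+U$ are disjoint. In the loop case, discard the loops contained in some $U_i$. Their counts in different balls are independent, so Lemma \ref{tens} restores them at the end. Section \ref{ball} now applies to each ball. Write $\mu_i$ for the law of $X_{B_i}$.

\medskip
\textbf{Step 2.} \textit{An expansion in chains.}
Put $K=\bigcup B_i$ and $G^+=G|_{K\times K}-I$. Take $z\in(0,1)^K$ close to $\one$, and let $v$ be the diagonal matrix with entries $z_x-1$. Write $z^X=\prod_{x\in K}z_x^{X_x}$ and $z^w=\prod_jz_{w_j}$. In the two models,
\begin{equation}\label{gf}
\log Ez^X=u\langle\one,(I-vG^+)^{-1}v\one\rangle,\quad\text{respectively}\quad-\alpha\log\det(I-vG^+).
\end{equation}
For the first formula, expand $z^w=\prod_j(1+v_{w_j})$ in $\int(z^w-1)\,d\nu_K$ and use the Markov property. The second is the sum $\alpha\sum_k[\tr((I+v)Q_K)^k-\tr Q_K^k]/k$.

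Write $G^+=G_{\rm d}+G_{\rm o}$, where $G_{\rm d}$ consists of the blocks $B_i\times B_i$. The matrix $\cT=(I-vG_{\rm d})^{-1}v$ is block diagonal, with blocks $\cT_i$, and $I-vG^+=(I-vG_{\rm d})(I-\cT G_{\rm o})$. By \eqref{gf}, the difference $\log Ez^X-\sum_i\log Ez^{X_{B_i}}$ equals
\begin{equation}\label{scatter}
u\sum_{k\ge2}\langle\one,(\cT G_{\rm o})^{k-1}\cT\one\rangle,\quad\text{respectively}\quad
\alpha\sum_{k\ge2}\frac1k\tr(\cT G_{\rm o})^k.
\end{equation}
The discarded loops contribute nothing to this difference.

Call a function $h$ on a ball \emph{tame} if $|Dh|\le e$. The constant $\one$ is tame. Let $\Xi(x,y)$ be the sum of $Q_{B_i}(w)(z^w-1)$ over words in $B_i$ from $x$ to $y$. Expanding $z^w$ as above gives $\Xi=D^{-1}\cT_iD^{-1}$. Therefore
\begin{equation}\label{vertex}
\frac{\langle h,\cT_ih'\rangle}{\capa}=\sum_w\frac{Dh(w_1)\,Q_{B_i}(w)\,Dh'(w_k)}{\capa}\,(z^w-1).
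\end{equation}
For tame $h$ and $h'$, this is the generating function of an admissible measure.

Next, let $H_i(x,\cdot)$ be the exit distribution from $U_i$. For $x\in B_i$ and $x'\in B_j$ with $i\ne j$,
\[
G(x,x')=\sum_{y,y'}H_i(x,y)G(y,y')H_j(x',y').
\]
Here $G(y,y')\le C\gamma_{ij}/\capa$. By Harnack's inequality and \eqref{Dh}, $cH_i(\cdot,y)/H_i(x_i,y)$ is tame. Choose $y$ and $y'$ independently with laws $H_i(x_i,\cdot)$ and $H_j(x_j,\cdot)$. We obtain a random pair $(h,h')$ of tame functions such that
\begin{equation}\label{edge}
G(x,x')=\frac{C_1\gamma_{ij}}{\capa}\,E[h(x)h'(x')],
\end{equation}
where $C_1$ is a constant.

A \emph{chain} is a sequence $\omega=(i_1,\dots,i_k)$, of size $|\omega|=k\ge2$, in which consecutive entries differ. Consecutive entries are said to be \emph{linked}. In the loop case $i_k$ and $i_1$ must also differ, and they have an additional link. Let $\gamma(\omega)$ be the product of the $\gamma_{ij}$ over the links.

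Insert \eqref{edge} independently at each link in \eqref{scatter}, and use \eqref{vertex}. The term belonging to $\omega$ is the generating function of a signed measure
\begin{equation}\label{theta}
\Theta_\omega=C_\omega\,\gamma(\omega)\,E[\tau_1*\dots*\tau_k],\qquad0\le C_\omega\le C^k,
\end{equation}
on $\N_0^K$, where $\tau_j$ is a random admissible measure for the ball $B_{i_j}$. The sum of $\gamma(\omega)$ over chains of size $k$ is at most $n\delta^{k-1}$. So $\sum_\omega\Theta_\omega$ converges absolutely in total variation. A finite signed measure on $\N_0^K$ is determined by its generating function on an open subset of $(0,1)^K$. Hence the law of $X_K$ is $(\bigotimes\mu_i)*\exp(\sum_\omega\Theta_\omega)$. For bounded complex $f_i$, this gives the absolutely convergent expansion
\begin{equation}\label{expansion}
E\prod_if_i=\sum_{l\ge0}\frac1{l!}\sum_{\omega_1,\dots,\omega_l}
\Big(\big(\textstyle\bigotimes_i\mu_i\big)*\Theta_{\omega_1}*\dots*\Theta_{\omega_l}\Big)\big(\textstyle\bigotimes_if_i\big).
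\end{equation}

\medskip
\textbf{Step 3.} \textit{Summing the expansion.}
This step resembles the diagram bounds for Gaussian moments in \cite{Ta}. For a list $(\omega_1,\dots,\omega_l)$, let $m_{ij}$ be the number of links between $i$ and $j$. Let $a_i$ and $b_i$ be the numbers of entries equal to $i$ that have one link and two links respectively. Thus
\[
k_i:=a_i+2b_i=\sum_jm_{ij},
\]
and $a_i=0$ in the loop case. Fix constants $\xi_i$. Put $R_i(0)=|Ef_i|$ and, for $k\ge1$, $R_i(k)=E[|f_i-\xi_i|(N+k)^{k/2}]$. By \eqref{theta} and Lemma \ref{insert}, the term of the list in \eqref{expansion} has modulus at most
\[
\prod_{i<j}\gamma_{ij}^{m_{ij}}\prod_i\frac{C^{k_i}R_i(k_i)}{b_i!}.
\]

We now count the lists with given $(m,a,b)$. At each $i$, label the entries of each of the two kinds. This can be done in $\prod a_i!\,b_i!$ ways. Give each entry one leg per link, and order the legs of a two-link entry by the direction of its chain. The links then form a perfect matching of the labelled legs, with $m_{ij}$ pairs between $i$ and $j$. There are $\prod_ik_i!/\prod_{i<j}m_{ij}!$ such matchings.

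A matching determines the labelled list up to the order, directions and starting points of its chains. It therefore arises from at most $l!\prod_j2|\omega_j|\le l!\prod_i2^{k_i}$ labelled lists. So the sum of $1/l!$ over the lists with given $(m,a,b)$ is at most
\[
\prod_i\frac{2^{k_i}k_i!}{a_i!\,b_i!}\prod_{i<j}\frac1{m_{ij}!}.
\]
Since $\sum_{a+2b=k}k!/(a!\,b!\,b!)\le3^k$, we conclude that
\[
\Big|E\prod_if_i\Big|\le\sum_m\prod_iF_i,\qquad
F_i=C^{k_i}R_i(k_i)\prod_{j\ne i}\Big(\frac{(\gamma_{ij}\chi_j/\chi_i)^{m_{ij}}}{m_{ij}!}\Big)^{1/2}.
\]

By the multinomial theorem, $\|F_i\|_{\ell^2}^2=\sum_{k\ge0}(C^2\delta)^kR_i(k)^2/k!$. From $(N+k)^k\le2^k(N^k+k^k)$ and $k^k\le e^kk!$ we get, for small $\delta$,
\[
\sum_{k\ge1}\frac{(C^2\delta)^k(N+k)^k}{k!}\le W^2:=e^{\eta(N+1)}-1,\qquad\eta=C_2\delta,
\]
with a constant $C_2$. Take $W\ge0$, and define the seminorm $[f]=\inf_\xi E[|f-\xi|W]$. Minkowski's inequality and Lemma \ref{finner} now give
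\begin{equation}\label{key}
\Big|E\prod_if_i\Big|\le\prod_i\big(|Ef_i|^2+[f_i]^2\big)^{1/2}.
\end{equation}
Note also that $\|W^2\|_2\le C\delta$, by Lemma \ref{join}.

\medskip
\textbf{Step 4.} \textit{Proof of (A).}
We use a variant of the weighted Pinsker inequality of \cite{BV}. Let $f\ge0$ be bounded with $Ef=1$, and put $H=E[f\log f]$. For $x\ge0$,
\begin{equation}\label{hell}
\frac{(x-1)^2}{2(x+1)}\le(\sqrt x-1)^2\le x\log x-x+1.
\end{equation}
Define $p$ by $1-1/p=\eta/\theta$. By H\"older's inequality and Lemma \ref{join},
\[
E[(f+1)W^2]\le(\|f\|_p+1)C^{\eta/\theta}-2\le2(\|f\|_p-1)+C\eta.
\]
By Jensen's inequality under the measure $f\,dP$, we have $\|f\|_p-1\ge\log\|f\|_p\ge\eta H/\theta$. Hence
\begin{align*}
[f]^2&\le E\Big[\frac{(f-1)^2}{f+1}\Big]\,E[(f+1)W^2]\\
&\le2\min(1,H)\big(2(\|f\|_p-1)+C\eta\big)\le2C_3(\|f\|_p-1),
\end{align*}
with a constant $C_3\ge1$. Define $\tilde p$ by $1-1/\tilde p=C_3\eta/\theta$. Bernoulli's inequality, and interpolation between $L^1$ and $L^{\tilde p}$, give
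\[
(1+[f]^2)^{1/2}\le\|f\|_p^{C_3}\le\|f\|_{\tilde p}.
\]
For small $\delta$ we have $\tilde p\le1+C\delta\le2$. Statement (A) follows from \eqref{key} by homogeneity.

\medskip
\textbf{Step 5.} \textit{A lower bound for functions bounded in $L^2$.}
Let $M\ge1$. Suppose the $g_i\ge0$ are bounded functions of $X_{B_i}$, with $Eg_i=1$ and $\|g_i\|_2\le M$. We claim that if $\Delta$ is small enough in terms of $M,d,t_0$, then
\begin{equation}\label{lower}
E\prod_ig_i\ge\exp\Big(-4\sum_i[g_i]^2\Big).
\end{equation}

For complex $\zeta$ with $|\zeta|\le2$, apply \eqref{expansion} to $f_i=1+\zeta(g_i-1)$, and call the result $Z(\zeta)$. A ball that occurs in no chain contributes the factor $Ef_i=1$. Each term factors over the connected components of its multiset of chains. So $Z(\zeta)$ is a sum of the form in Lemma \ref{polymer}. Since $\|f_i\|_2\le3M$, the last assertion of Lemma \ref{insert} allows us to take $J_\omega=(CM)^{|\omega|}\gamma(\omega)$. The sum of $\gamma(\omega)$ over chains of size $k$ containing a given index is at most $k\Delta^{k-1}$. For small $\Delta$, Lemma \ref{polymer} therefore shows that the polynomial $Z$ has no zero in $|\zeta|\le2$.

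Put $\Gamma=2\sum_i[g_i]^2$. By \eqref{key}, the harmonic function $\Gamma-\log|Z|$ is nonnegative on that disc. It equals $\Gamma$ at $0$, so by Harnack's inequality for the disc it is at most $3\Gamma$ at $1$. This is \eqref{lower}.

\medskip
\textbf{Step 6.} \textit{Proof of (B).}
We split each $f_i$ into a part covered by Step 5 and a remainder. Where the remainder is used, we cut the ball off from the other balls.

Let $\nu_i$ be the measure $\nu$ for $B_i$. Let $\nu_i'$ be the part of it that comes from paths visiting no other ball. A walk from $y\in B_i$ leaves $U_i$ before returning with probability at most $Ce(y)$. By \eqref{hit}, it then visits another ball with probability at most $C\Delta$, and from there it enters $B_i$ at $x$ with probability at most $Ce(x)/\capa$. In view of \eqref{long}, forbidding the other balls multiplies the weight of each long step by at least $1-C\Delta$. The same holds for each of the two end factors $e$ of an open word. Short steps are unaffected. Thus $\nu_i'\ge e^{-C\Delta N}\nu_i$, and for every nonnegative function $h$ of $X_{B_i}$,
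\begin{equation}\label{own}
\exp(\nu_i')(h)\ge\frac{E[he^{-C\Delta N}]}{P(X_{B_i}=0)}.
\end{equation}

Suppose $f_i=g_i+h_i$, where $g_i$ and $h_i$ are nonnegative functions of $X_{B_i}$. For $I\subset\{1,\dots,n\}$, restrict to the event that each path visiting a ball $B_i$, $i\in I$, visits no other ball. Disjoint parts of a Poisson process are independent, so
\[
E\Big[\prod_{j\notin I}g_j\prod_{i\in I}h_i\Big]\ge
E\Big[\prod_{j\notin I}g_j\prod_{i\in I}1_{\{X_{B_i}=0\}}\Big]\prod_{i\in I}\exp(\nu_i')(h_i).
\]
Suppose also that $\|g_i\|_2\le MEg_i$ for a constant $M$. We have $P(X_{B_i}=0)=e^{-|\nu|}\ge c$. So the indicators, once normalized, are bounded by $C$, and their squared seminorms are at most $C\Delta$. Apply \eqref{lower} and \eqref{own}, and sum over $I$. With $\bar N=1+E[N\mid X_{B_i}]$ and the conditional Jensen inequality, we obtain
\begin{equation}\label{Phi}
E\prod_if_i\ge\prod_i\Phi_i,\qquad
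\Phi_i=(Eg_i)\exp\Big(-\frac{4[g_i]^2}{(Eg_i)^2}\Big)+E[h_ie^{-C\Delta\bar N}].
\end{equation}
The first term of $\Phi_i$ is read as $0$ if $g_i=0$.

It remains to choose the splitting. We drop the index $i$. Let $r\in(0,1]$, and normalize $f$ so that $F=f^{1/(1+r)}$ has mean $1$. Put $H=E[F\log F]$, and note that $Ee^{\theta\bar N}\le C$. Define
\[
A=\{\log F\le2+\theta\bar N/8\}\ \text{ if }H\le1/4,\qquad A=\emptyset\ \text{ if }H>1/4,
\]
and take $g=f1_A$ and $h=f1_{A^c}$.

We first show that
\begin{equation}\label{cost}
E[F\bar N;A^c]\le CH.
\end{equation}
If $H>1/4$, this follows from the entropy inequality $\theta E[F\bar N]\le H+\log Ee^{\theta\bar N}$. If $H\le1/4$, then $F\log F\le2(F\log F-F+1)$ on $A^c$, so $E[F\log F;A^c]\le2H$. This gives \eqref{cost}, and also $E[F;A^c]\le H\le1/4$.

Continue with the case $H\le1/4$. By Jensen's inequality, $Eg\ge(3/4)^{1+r}\ge1/2$. Also $Eg^2\le CEe^{\theta\bar N/2}\le C$. So the condition on $\|g\|_2$ holds with a constant $M$ that does not depend on $r$. On $A$ we have $|f-1|\le4|\sqrt F-1|\max(1,F)^{3/2}$, and on $A^c$ we have $|\sqrt F-1|\ge1$. Hence $|g-1|\le C|\sqrt F-1|e^{3\theta\bar N/16}$ everywhere. By \eqref{hell} and the Cauchy--Schwarz inequality,
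\[
[g]^2\le CH\,E[e^{3\theta\bar N/8}W^2]\le C\Delta H.
\]

In both cases $\Phi=E[F\cdot F^re^{-V}]$, where $V=4[g]^2/(Eg)^2$ on $A$ and $V=C\Delta\bar N$ on $A^c$. We have shown that $E[FV]\le C_4\Delta H$, with a constant $C_4$ that does not depend on $r$. Jensen's inequality under $F\,dP$ gives
\[
\log\Phi\ge(r-C_4\Delta)H.
\]
Take $r=C_4\Delta$. Then $\Phi\ge1=\|f\|_{1/(1+r)}$, and (B) follows from \eqref{Phi}.

\medskip
\textbf{Step 7.} \textit{Proof of (C).}
Here the balls and the level $u$ are again arbitrary. For the interlacement field, $\Cov(X_x,X_y)=u(2G(x,y)-1_{\{x=y\}})$, which lies between $uG(x,y)$ and $2uG(x,y)$. The variables $Y_i=\sum_{x\in B_i}e_{B_i}(x)X_x$ have a common variance, which is at most $2u\capa$. Also $\Cov(Y_i,Y_j)\ge cu\capa^2(L+|x_i-x_j|)^{2-d}$. So $\Corr(Y_i,Y_j)\ge c\gamma_{ij}$.

Suppose (A) holds with exponent $p$. The $Y_i$ have exponential moments, so we may take $f_i=e^{\varepsilon\chi_iY_i}$ and compare terms of order $\varepsilon^2$. This gives
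\[
p\ge\sum_{i,j}\chi_i\chi_j\Corr(Y_i,Y_j)\ge1+c\delta.
\]
If (B) holds with exponent $p$ and $n=2$, the functions $e^{\varepsilon Y_1}$ and $e^{-\varepsilon Y_2}$ give $p\le1-\Corr(Y_1,Y_2)\le1-c\Delta$. Theorem \ref{main} is proved. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
(A) For the balls $B(x,L)$, $x\in\Lambda$, we have $\Delta\le CL^{d-2}|\Lambda|^{2/d}$. So Theorem \ref{main}(A) holds with $p=CL^{d-2}|\Lambda|^{2/d}$. With Hoeffding's lemma, it gives $E\exp(t\sum_x(g_x-Eg))\le\exp(p|\Lambda|t^2/2)$ for all real $t$. Apply Markov's inequality with $t=\pm\varepsilon/p$.

(B) We use embedded binary trees, as in \cite{Sz2,Ra}. Constants may now depend on $r$, and distances are in $|\cdot|_\infty$. Put $s_k=\lceil2^k/(k+1)^2\rceil$ if $d\ge4$, and $s_k=2^k(k+1)^2$ if $d=3$. Let $R_0=0$ and $R_{k+1}=2R_k+s_k$. Let $\mathcal F_0=\{\{0\}\}$. Let $\mathcal F_{k+1}$ consist of the sets $F\cup(y+F')$ with $F,F'\in\mathcal F_k$ and $|y|_\infty=R_k+s_k$ whose two parts are at distance at least $s_k$.

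Every path from $0$ that reaches distance $R_k$ contains a member of $\mathcal F_k$. For the induction step, stop the path on reaching distance $R_{k+1}$. Use its initial segment up to distance $R_k$, and its segment from the last visit to distance $R_k+s_k$.

From $|\mathcal F_{k+1}|\le(3R_{k+1})^d|\mathcal F_k|^2$ we get $|\mathcal F_k|\le C^{2^k}$. Each member of $\mathcal F_k$ has $2^k$ points, and the corresponding balls have $\Delta\le C\sum_j2^js_j^{2-d}\le C$. By Theorem \ref{main}(A), for $R_k\le R<R_{k+1}$ the probability in question is at most $(C\varepsilon_0^c)^{2^k}$. This is at most $e^{-2^k}$ for small $\varepsilon_0$. Finally, $R_k\ge2^k-1$, while $R_{k+1}\le C2^k$ if $d\ge4$ and $R_{k+1}\le C2^k(k+1)^3$ if $d=3$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{pfsharp}

The absorbing-state lemma used in \cite{Br} gains a small factor from the uncertainty about where a path ends. We make that gain sharp, and obtain a second factor from where the path begins. Write $\psi(t)=2\sqrt t/(1+t)$ and $e=e_K$.

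\medskip
\textbf{Step 1.} \textit{One end of a word.}
Fix $\beta\in(0,1]$ with $\beta\ge s$, and write $\psi=\psi(\beta)$. For $x\in S$ and $y\in T$, let $R(x,y)$ be the sum of $Q_K(w)$ over words from $x$ to $y$ whose letters after the first are all in $T$. We construct a positive function $\varphi$ on $K$ such that
\begin{equation}\label{end}
e(x)\varphi(x)+\sum_{y\in T}R(x,y)\frac{e(y)}{\varphi(y)}\le\psi\Big(e(x)+\sum_{y\in T}R(x,y)e(y)\Big)\qquad(x\in S),
\end{equation}
and such that the same holds with $S$ and $T$ exchanged.

If $\beta=1$, take $\varphi=1$. Otherwise put
\[
M=\frac{(1-\beta)^2}{\sqrt\beta\,(1+\beta)},\qquad\frac1{\varphi(x)}=\psi+\frac M{1-s(x)}.
\]
Then $e(y)(1/\varphi(y)-\psi)=M(e(y)+j(y))$. By transience, $\sum_yR(x,y)(e(y)+j(y))=j(x)$. So \eqref{end} says that $Mj(x)\le e(x)(\psi-\varphi(x))$. With $z=1-s(x)\in[1-\beta,1]$, this follows from
\[
\psi z-\frac{z^2}{\psi z+M}-M(1-z)\ge0.
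\]
The left side is concave in $z$ and vanishes at $z=1-\beta$. It is nonnegative at $z=1$, because $\psi(\psi+M)=2(1+\beta^2)/(1+\beta)^2\ge1$. This proves \eqref{end}. The construction is symmetric in $S$ and $T$.

\medskip
\textbf{Step 2.} \textit{Both ends.}
Construct $\hat\varphi$ in the same way from the dual chain and a number $\hat\beta\in(0,1]$ with $\hat\beta\ge\hat s$. For a word $w=(w_1,\dots,w_k)$, put
\[
t(w)=\hat\varphi(w_1)^{\pm1}\varphi(w_k)^{\pm1},
\]
where each sign is $+$ if the letter is in $S$ and $-$ if it is in $T$.

If $w$ has a letter in $S$, let its \emph{core} be the segment from the first such letter to the last. We have $m(x)Q_K(x,y)=m(y)\hat Q_K(y,x)$. So, given the core, the parts of $w$ after it and before it are independent under $\nu_K$. Their weights are those that appear in \eqref{end} for the chain and for its dual. The conditional mean of $t$ given the core is therefore at most $\psi(\beta)\psi(\hat\beta)$.

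A function $f\in\mathcal H_S$ depends only on the core. Hence $\int f^2t\,d\nu_K\le\psi(\beta)\psi(\hat\beta)\|f\|^2$. Exchanging $S$ and $T$ gives the same bound for $\int g^2t^{-1}d\nu_K$, $g\in\mathcal H_T$. By the Cauchy--Schwarz inequality,
\[
|\langle f,g\rangle|\le\psi(\beta)\psi(\hat\beta)\|f\|\|g\|.
\]
Take the infimum over $\beta$ and $\hat\beta$, and apply Lemma \ref{fock}. This proves (A).

\medskip
\textbf{Step 3.} \textit{The INAR(1) process.}
Let $S$ and $T$ be at distance at least $n$. From $x\in K$, the only possible next letter is the next point of $K$ to the right. If that point is in the other set, then $j(x)\le a^n$ and $j(x)+e(x)=1$. Otherwise $j(x)=0$. So $s\le a^n$, and likewise $\hat s\le a^n$. Since $\psi$ is increasing on $[0,1]$, the upper bound in (B) follows.

For the limit, put $r=a^n$ and take $K=\{n,2n,\dots,5ln\}$, relabelled as $\{1,\dots,5l\}$. Let $S$ and $T$ be its even and odd points. The words are the intervals $[i,j]$. Those not touching the ends of $K$ have intensity $m(1-r)^2r^{j-i}$.

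Let $f(w)=r^{-(j'-i')/2}$ if the first and last even letters $i'$ and $j'$ of $w$ lie in $[l,2l]$ and $[3l,4l]$ respectively, and let $f(w)=0$ otherwise. Define $g$ in the same way from the odd letters. Each core can be extended by at most one letter at each end. Also $fg=r^{1-(j-i)}$ on each word $[i,j]$ where $fg\ne0$. So as $l\to\infty$,
\[
\|f\|^2\sim\|g\|^2\sim m(1-r)^2(1+r)^2l^2/4,\qquad\langle f,g\rangle\sim m(1-r)^2r\,l^2.
\]

Regard $f$ and $g$ as bounded functions of the counts on $S$ and on $T$, equal to $0$ on counts that no single word produces. Fix $l$ and let $\lambda\to0$, so that $m\to0$. The probability of two or more words is $O(m^2)$. Hence $\Corr(f(X_S),g(X_T))$ converges to $\langle f,g\rangle/(\|f\|\|g\|)$, a ratio that does not depend on $m$. Letting $l\to\infty$ gives $\liminf_{\lambda\to0}\rho^*(X,n)\ge4r/(1+r)^2$. Theorem \ref{sharp} is proved. \qed

\end{document}
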